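# The least probable orientation of a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a centered box with prescribed sides has the least normal probability when its axes are the leading principal components, with shorter sides on larger components. This holds in every dimension and at every probability level, and it extends to all elliptical normal scale mixtures. The main step is a sharp inequality: if $W$ is a centered normal vector whose covariance has eigenvalues $\gamma_1,\dots,\gamma_n$, and $Z$ is standard normal, then
$$P\Big(\max_i|W_i|\le t\Big)\ \ge\ \prod_{j=1}^nP\big(\sqrt{\gamma_j}\,|Z|\le t\big)\qquad\text{for all }t>0.$$
We prove a functional version with a dimension-free remainder. The Vaaler and Meyer–Pajor theorems on sections of $\ell_p$ balls are limiting cases, and the remainder gives their stability at an exponential rate. We also obtain a calibration algorithm for rotated boxes and a No Free Lunch result for minimum-volume bump hunting.

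## I. Introduction

Bump hunting summarizes a distribution by a box [2], and the axes of that box are usually taken from the eigenbasis of the covariance matrix. Liu, Díaz-Pachón and Rao [1] proposed a duality to justify this practice: among all orthogonal frames, the leading principal components and the pettiest ones (those of least variance) are opposite extremes. Their criterion is the variance preserved after peeling fixed marginal quantiles. For that criterion, the leading components are no longer extremal over all rotations once two directions are peeled (Section V-A). This leaves the question of whether an exact duality over all rotations exists.

We show that it does, for the probability of the box itself. Theorem 1 proves that the leading components give the least probable orientation of every box, and identifies the equality cases. Proposition 2 records the more elementary opposite extreme: the pettiest components give the most probable box of a given volume.

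Theorem 1 follows from a spectral inequality, Theorem 3. To our knowledge it is new, although several special or limiting cases are classical.

- Hall, Kanter and Perlman [3] found the least probable orientation of a cube under a shifted spherical normal law. By conditioning, this covers cubes and covariances $I+vv'$. Pinelis [4] extended their theorem to other sets, still with spherical covariance.
- Mallat and Zeitouni [5] proved that the eigenbasis maximizes $E\max_iW_i^2$. We strengthen this to stochastic domination. Their argument uses Šidák's inequality [6], which falls below the desired bound for small cubes (Section V-B).
- Vaaler [7] and Meyer and Pajor [8] proved that coordinate sections of $\ell_p$ balls are extremal. This is the limit in which each eigenvalue tends to $0$ or $\infty$. Tang and Tkocz [9] recently proved dimension-free stability estimates, which saturate at distance one from the coordinate subspaces. Those of Corollary 5 keep growing, at the optimal exponential order.

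The proof raises the smallest eigenvalues until the covariance is spherical. The derivative along this path is controlled by the variance preserved in the pettiest components. We bound that variance by combining a Gaussian linearization, as used for spin systems by Bauerschmidt and Bodineau [10], with the Brascamp–Lieb inequality [11].

Section III turns the bounds into an algorithm. Section IV shows that the same axes can be best or worst for minimum-volume bump hunting, depending on the distribution. Proofs are in the Appendices.

## II. Theoretical justification

Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Let
$$X=R\,\Sigma^{1/2}(Z_1,\dots,Z_d)',\tag{1}$$
where $\Sigma$ is positive definite and $R>0$ is independent of the $Z_i$. These elliptical laws include the centered multivariate normal, Student and symmetric Laplace distributions. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. The principal components are $Y_j=\langle v_j,X\rangle$.

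A *frame* is a $d\times k$ matrix $U$ with orthonormal columns $u_i$. For positive half-widths $t=(t_1,\dots,t_k)$, define the box
$$\mathsf T(U,t)=\{x\in\mathbb R^d:|\langle u_i,x\rangle|\le t_i\text{ for all }i\le k\}.$$
Its $k$-dimensional volume is $\prod_i2t_i$.

**Theorem 1.** *Let $X$ be as in (1) and $0<t_1\le\dots\le t_k$. For every frame $U$,*
$$P\big(X\in\mathsf T(U,t)\big)\ \ge\ P\big(|Y_1|\le t_1,\dots,|Y_k|\le t_k\big).$$
*Equality holds if and only if $\Sigma u_i=\lambda_iu_i$ for all $i\le k$, after a permutation of axes with equal half-widths.*

The opposite extreme is essentially known; see [12] and the determinant bound of Teunissen [13]. We include a short proof.

**Proposition 2.** *Let $X$ be as in (1). Among all translates of boxes $\mathsf T(U,t)$ with a given $k$-dimensional volume, the probability is maximized by $\{|Y_j|\le q\sqrt{\lambda_j}\text{ for all }j>d-k\}$, where $q$ is determined by the volume.*

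### A. The spectral inequality

A *weight* is an even function $f:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$ and continuous at $0$, with $f(0)=1$. We call it *light* if $s\mapsto f(\sqrt s)$ is log-concave on $(0,\infty)$, and *heavy* if this function is positive and log-convex. Put $\sigma=1$ in the light case and $\sigma=-1$ in the heavy case.

The indicator of $[-1,1]$ is light. The weight $e^{-|y|^p}$ is light for $p>2$ and heavy for $0<p<2$. We exclude the Gaussian weights $e^{-by^2}$, $b\ge0$, for which the ratio below is identically one.

**Theorem 3.** *Let $f$ be a light or heavy weight. There is a measurable function $c_f:(0,\infty)\to(0,\infty)$, depending only on $f$, with the following property. Let $W\sim N(0,G)$ in $\mathbb R^n$, where $G$ has eigenvalues $\gamma_1,\dots,\gamma_n>0$. Put $A=G^{-1}$, and let $P_a$ be the spectral projection of $A$ for the interval $(a,\infty)$. Then*
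$$\sigma\log\frac{E\prod_if(W_i)}{\prod_jEf(\sqrt{\gamma_j}Z)}\ \ge\ \frac12\int_0^\infty c_f(a)\sum_{i=1}^n(P_a)_{ii}\,\big((aI-A)_+\big)_{ii}\,da,\tag{2}$$
*where $(\cdot)_+$ is the positive part of a symmetric matrix. In particular, the left side is nonnegative, and it vanishes if and only if $G$ is diagonal.*

For the indicator of $[-1,1]$, this gives the inequality in the abstract. Singular covariances follow by a limit. The key step has the following interpretation in terms of peeling.

**Proposition 4.** *Let $X\sim N(0,\Sigma)$. For every $d\times d$ orthogonal matrix $U$ and every $t>0$,*
$$\operatorname{Var}\big(Y_d\mid \|U'X\|_\infty\le t\big)\le\operatorname{Var}\big(Y_d\mid |Y_d|\le t\big).$$

Thus every rotated cube removes at least as much variance from the pettiest component as peeling that component directly, even though the cube may allow $|Y_d|$ to reach $t\sqrt d$.

### B. Geometric consequences

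Let $B_p^n$ be the unit ball of $\ell_p^n$. For an $r$-dimensional subspace $H$ with orthogonal projection $P_H$, put $\delta(H)=\min_S\|P_H-P_S\|_F$, where $S$ ranges over the $r$-dimensional coordinate subspaces.

**Corollary 5.** *For each $p\in(0,\infty]\setminus\{2\}$ there is $c_p>0$ such that, for all $n$, $r$ and $H$,*
$$\frac{\operatorname{Vol}_r(B_p^n\cap H)}{\operatorname{Vol}_r(B_p^r)}\ \ \begin{cases}\ \ge e^{c_p\delta(H)^2},&p>2,\\[2pt] \ \le e^{-c_p\delta(H)^2},&p<2.\end{cases}$$

The order of the exponent cannot be improved. For a product of $m$ diagonal lines in $(\mathbb R^2)^m$, the ratio is $2^{m(1/2-1/p)}$ and $\delta(H)^2=m$.

The corresponding bounds in [9] are $1+c_p'\min\{1,\delta^2\}$ and $1-c_p'\min\{1,\delta^p\}$, with explicit constants. Corollary 5 improves them for large $\delta$. We claim no improvement for small $\delta$.

**Corollary 6.** *Let $\xi$ be uniform on $[-1,1]^n$, and let $M$ be an $n\times n$ matrix with singular values $s_j$. Put $Q=\sum_js_j^2\xi_j^2$. Then*
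$$Ee^{-\theta|M\xi|^2}\ge Ee^{-\theta Q}\qquad(\theta>0).$$
*Consequently, $E|M\xi|^p\le EQ^{p/2}$ for $0<p<2$, and the reverse inequality holds for $p<0$.*

For rank one and $1\le p<2$, the moment bound is due to Latała and Oleszkiewicz [14].

## III. Algorithms

The Patient Rule Induction Method (PRIM) of Friedman and Fisher [2] removes thin slices from a box until a target probability $\beta$ remains. The fastPRIM variants in [1], [12] rotate to principal components and peel all the selected tails at once. Peeling in one step in an arbitrary frame requires the probability of a box with correlated coordinates, which is a $k$-dimensional integral. Our bounds replace it by eigenvalues and a scalar expectation. Write
$$F(v)=P(\sqrt v\,|Z|\le1).$$

**Algorithm 1** (Spectral calibration of a box).

*Input:* $\Sigma$, the law of $R$, a frame $U$, half-widths $t$, and $\beta\in(0,1)$.

1. With $T=\operatorname{diag}(t)$, compute the eigenvalues $\gamma_j$ of $T^{-1}U'\Sigma UT^{-1}$ and their geometric mean $\bar\gamma$.
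2. Solve $E\prod_jF(R^2\gamma_j/c_+^2)=\beta$ for $c_+$.
3. Solve $E\big[F(R^2\bar\gamma/c_-^2)^k\big]=\beta$ for $c_-$.

*Output:* the box $\mathsf T(U,c_+t)$ and the interval $[c_-,c_+]$.

The left sides of both equations increase continuously from $0$ to $1$, so bisection applies. By Theorem 3, the output box has probability at least $\beta$. By inequality (9) below, no dilation smaller than $c_-$ attains $\beta$. For the boxes of [1], all $\gamma_j$ coincide and $c_-=c_+$.

## IV. No Free Lunch

The No Free Lunch result in [1] averages over all objective functions. Theorem 3 gives one for a single objective. For a $d\times d$ orthogonal matrix $U$, let $V_\beta(X,U)$ be the infimum of the volumes of boxes with axes $U$, arbitrary center, and probability at least $\beta\in(0,1)$. For the laws (1), Proposition 2 shows that the eigenbasis minimizes $V_\beta$. The situation changes when each axis has its own random scale.

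**Proposition 7.** *Let $\xi=(R_1Z_1,\dots,R_dZ_d)$, where the positive vector $(R_i)$ is independent of $(Z_i)$.*

1. *For every orthogonal $U$ and every $t>0$, we have $P(\|U'\xi\|_\infty\le t)\ge P(\|\xi\|_\infty\le t)$.*
2. *Suppose that the $R_i^2$ are independent standard exponentials, so that the $\xi_i$ are independent Laplace variables of variance one. If $U$ is not a signed permutation, then $V_\beta(\xi,U)<V_\beta(\xi,I)$. For fixed $U$ and $\beta$, this persists for $\Sigma^{1/2}\xi$ whenever $\Sigma$ is diagonal and sufficiently close to $I$.*

Choose such a $\Sigma$ with distinct entries, so that its principal axes are unambiguous. They are optimal for $N(0,\Sigma)$, yet they lose to $U$ for a log-concave law with the same covariance. The same two distributions show that a frame's optimality under the normal model does not follow from the covariance alone.

## V. Examples

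### A. Why the widths are fixed

Let $X=(Z_1,\varepsilon Z_2)$, and peel $\alpha/2$ from each tail of two coordinates. Let $q$ be the standard normal $(1-\alpha/2)$-quantile, and put $b(q)=\operatorname{Var}(Z\mid|Z|\le q)$, so that $b'(q)>0$. In the eigenbasis, the preserved total variance is $(1+\varepsilon^2)b(q)$.

After a rotation by $\pi/4$, the retained event is $|Z_1|+\varepsilon|Z_2|\le q\sqrt{1+\varepsilon^2}$. Conditioning on $Z_2$ and expanding at $\varepsilon=0$ gives the preserved total variance
$$b(q)-\varepsilon\sqrt{2/\pi}\;b'(q)+o(\varepsilon).$$
This is smaller for small $\varepsilon>0$. Hence the minimization statement of [1, Theorem 1] fails over arbitrary rotations.

### B. Comparison with Šidák's bound

Let $G$ be a nonsingular correlation matrix. As $t\to0$, both sides of the inequality in the abstract equal
$$\frac{(2t)^n}{(2\pi)^{n/2}\sqrt{\det G}}\Big(1-\frac{t^2}{6}\operatorname{Tr}G^{-1}+O(t^4)\Big).$$
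Šidák's lower bound $P(|Z|\le t)^n$ misses the factor $(\det G)^{-1/2}$. For $G_{ij}=0.9^{|i-j|}$ and $n=100$, that factor exceeds $10^{35}$. For large $t$, Šidák's bound is the better of the two.

### C. Why the elliptical family is restricted

Let $X$ be uniform on the ellipse with semiaxes $5/3$ and $5/4$. The aligned square $[-1,1]^2$ lies inside this ellipse. Its rotation by $\pi/4$ does not, because $\sqrt2>5/4$. The rotated square therefore has smaller probability, so Theorem 1 does not extend to all elliptical laws.

## VI. Conclusion

For normal scale mixtures, both ends of the spectrum are exact extremizers over all frames. The leading components minimize the probability of a box with given sides, and the pettiest components maximize the probability of a box with given volume.

Two related questions are not settled here. We do not know whether the leading components also minimize the preserved total variance when all half-widths are equal and fixed. Our proof also uses the product structure of a box, so it does not resolve the conjecture of [5] on sums of several largest squared coordinates; see [15], [16] for progress on that problem.

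## Appendix A. Auxiliary results and proofs of the main theorems

We first prove a one-dimensional lemma, and then a variance bound in the pettiest directions. Integrating that bound gives Theorem 3, from which Theorem 1 follows. We use three standard facts.

- **Chebyshev's association inequality.** An increasing and a decreasing function of the same real random variable have nonpositive covariance.
- **Brascamp–Lieb inequality** [11, Theorem 4.1]. Suppose that $g$ has density proportional to $e^{-V}$, where $V\in C^2$ and $\nabla^2V\succ0$. Then $\operatorname{Var}u(g)\le E[\nabla u'(\nabla^2V)^{-1}\nabla u]$ for every $C^1$ function $u$ of finite variance.
- **Horn's inequality** [17, Theorem 3.3.4]. Decreasingly ordered singular values satisfy $\prod_{j\le m}s_j(MN)\le\prod_{j\le m}s_j(M)s_j(N)$.

Fix a light or heavy weight $f$. For $a>0$, let $\zeta$ have density $p_a(y)=f(y)e^{-ay^2/2}/z(a)$, where $z(a)$ is the normalizing constant. Define
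$$\chi=E\zeta^2,\qquad \ell(h)=\log Ee^{h\zeta},\qquad \rho(h)=\sigma\big(\chi-\ell'(h)/h\big),\quad\rho(0)=0.$$
The dependence of $\chi$, $\ell$ and $\rho$ on $a$ is suppressed.

The monotonicity in the next lemma goes back to [3]; see also [18]. We prove it using normalized moments, as in [19].

**Lemma 8.** *We have $\chi<1/a$. The function $\rho$ is even and nondecreasing on $[0,\infty)$, the ratio $\rho(h)/h^2$ has a positive limit at $0$, and*
$$\sigma\big(\chi-\ell''(h)\big)\ge\rho(h)\ge0\qquad(h\in\mathbb R).$$

*Proof.* For $Y\sim N(0,1/a)$, we have $\chi=E[Y^2f(Y)]/Ef(Y)$. Since $f$ is nonincreasing in $|y|$ and not almost everywhere constant, $\operatorname{Cov}(Y^2,f(Y))<0$. Thus $\chi<1/a$.

Put $\varphi(s)=p_a(\sqrt s)$ and
$$b_m=\frac{E\zeta^{2m}}{(2m-1)!!}=\frac1{(2m-1)!!}\int_0^\infty s^{m-1/2}\varphi(s)\,ds,\qquad b_0=1.$$
We claim that $\sigma b_{m+1}/b_m$ is strictly decreasing in $m$.

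Fix $m\ge1$. Choose a decreasing exponential function $\varphi_0$ with the same integrals as $\varphi$ against $s^{m-3/2}$ and $s^{m-1/2}$. Let $\Delta=\sigma(\varphi-\varphi_0)$. Since $f$ is not Gaussian, $\Delta$ is not almost everywhere zero, so it takes both signs. Since $\sigma\log(\varphi/\varphi_0)$ is concave, $\{\Delta>0\}$ is an interval. Call its endpoints $s_1<s_2$.

If $s_2=\infty$, then $s^{m-3/2}(s-s_1)\Delta$ is nonnegative with integral zero, which is impossible. Hence $s_2<\infty$ and $(s-s_1)(s-s_2)\Delta\le0$. Integrating against $s^{m-3/2}$ gives
$$\int_0^\infty s^{m+1/2}\Delta(s)\,ds<0.$$
The normalized moments of $\varphi_0$ form a geometric sequence. The last inequality therefore reads $\sigma(b_{m+1}-b_m^2/b_{m-1})<0$, which proves the claim.

Now $Ee^{h\zeta}=S(h^2/2)$, where $S(x)=\sum_mb_mx^m/m!$ is entire. Put $r=S'/S$. For $x>0$, let $J$ take the value $m$ with probability $b_mx^m/(m!\,S(x))$. Then
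$$r(x)=E\,\frac{b_{J+1}}{b_J},\qquad xr'(x)=\operatorname{Cov}\Big(J,\frac{b_{J+1}}{b_J}\Big).$$
Chebyshev's inequality gives $\sigma r'\le0$. Also $r(0)=\chi$ and $\sigma r'(0)=\sigma(b_2-b_1^2)<0$. The remaining assertions follow from
$$\ell'(h)/h=r(h^2/2),\qquad \ell''(h)=r(h^2/2)+h^2r'(h^2/2).\qquad\blacksquare$$

We can now define the function in Theorem 3. Put
$$\kappa=\frac1a-\chi>0,\qquad \psi=\frac{\kappa\rho}{\kappa+\rho},\qquad c_f(a)=\inf_{0<v\le a}\frac{E\psi(\sqrt vZ)}{v}.\tag{3}$$
By Lemma 8, $\psi$ is even, nondecreasing in $|h|$, and bounded below by a positive multiple of $\min\{h^2,1\}$. For $v\le a$ we have $\min\{vZ^2,1\}\ge(v/a)\min\{aZ^2,1\}$, so $c_f(a)>0$. Taking $v=a$ gives $c_f(a)\le a^{-2}$. Writing $v=\theta a$ exhibits $c_f$ as an infimum of continuous functions of $a$, so it is measurable.

For positive definite $A$, let $\nu_A$ be the symmetric probability measure on $\mathbb R^n$ with density
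$$\frac1{\mathcal Z(A)}\,e^{-y'Ay/2}\prod_if(y_i).$$

**Lemma 9.** *Suppose that $0\prec A\preceq aI$ and that $w$ is a unit vector with $Aw=aw$. For $y\sim\nu_A$,*
$$\sigma\big(\chi-\operatorname{Var}\langle w,y\rangle\big)\ge c_f(a)\sum_iw_i^2\,(aI-A)_{ii}.$$

*Proof.* **Linearization.** Let $B=(aI-A)^{1/2}$, so that $Bw=0$. Given $y$, draw $g\sim N(By,I)$, and put $h=Bg$. The joint density of $(y,g)$ is proportional to
$$e^{-|g|^2/2}\prod_if(y_i)e^{-ay_i^2/2+h_iy_i}.$$
Given $g$, the $y_i$ are therefore independent, with means $\ell'(h_i)$ and variances $\ell''(h_i)$. The density of $g$ is proportional to $e^{-V}$, where
$$V(g)=|g|^2/2-\sum_i\ell(h_i).$$

Define
$$D=\operatorname{diag}(D_i),\quad D_i=\chi-\ell''(h_i),\qquad u(g)=\sum_iw_i\big(\chi h_i-\ell'(h_i)\big).$$
Because $\langle w,h\rangle=0$, the conditional mean of $\langle w,y\rangle$ is $-u(g)$. The law of total variance gives
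$$\operatorname{Var}\langle w,y\rangle=\chi-E[w'Dw]+\operatorname{Var}u(g).\tag{4}$$
We show in both cases that
$$\sigma\big(\chi-\operatorname{Var}\langle w,y\rangle\big)\ge\sum_iw_i^2\,E\psi(h_i).\tag{5}$$

**Heavy weights.** Lemma 8 gives $-D_i\ge\rho(h_i)\ge\psi(h_i)$. Dropping the last term of (4) proves (5).

**Light weights.** Now $0\le\rho(h_i)\le D_i\le\chi$. Since $B^2\preceq aI$ and $a\chi<1$, the matrix $N=I-\chi B^2$ satisfies
$$N\succ0,\qquad N\succeq\kappa B^2.$$
Moreover, $\nabla^2V=N+BDB\succ0$ and $\nabla u=BDw$. The Brascamp–Lieb inequality and (4) yield
$$\chi-\operatorname{Var}\langle w,y\rangle\ge E\big[w'Dw-w'DB(N+BDB)^{-1}BDw\big].$$
The expression in brackets equals the first minimum below. Substituting $\eta=Bx$ and then allowing all $\eta$ gives
$$\begin{aligned}
\min_{x\in\mathbb R^n}\big\{x'Nx+(w+Bx)'D(w+Bx)\big\}
&\ge\min_{\eta\in\mathbb R^n}\big\{\kappa|\eta|^2+(w+\eta)'D(w+\eta)\big\}\\
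&=\sum_iw_i^2\frac{\kappa D_i}{\kappa+D_i}\ \ge\ \sum_iw_i^2\psi(h_i).
\end{aligned}$$
This proves (5).

**The remainder.** Given $y$, the variable $h_i$ is normal with variance $(B^2)_{ii}\le a$. Centering a normal variable stochastically decreases its absolute value. Since $\psi$ is nondecreasing in $|h|$, (3) gives
$$E\psi(h_i)\ge E\psi\big(\sqrt{(B^2)_{ii}}\,Z\big)\ge c_f(a)(B^2)_{ii}.$$
Inserting this in (5) completes the proof. $\blacksquare$

*Proof of Theorem 3.* Let $a_j=1/\gamma_j$. The normal constants cancel, so the ratio in (2) equals
$$\mathcal Z(A)\Big/\prod_jz(a_j).\tag{6}$$
For $a\in[\min_ja_j,\max_ja_j]$, define
$$A_a=aI-(aI-A)_+,\qquad L(a)=\log\mathcal Z(A_a)-\sum_j\log z(\min\{a_j,a\}).$$
The matrix $A_a$ has the eigenvectors of $A$ and the eigenvalues $\min\{a_j,a\}$. At the left endpoint it is scalar, so $L=0$. At the right endpoint it equals $A$, so $L$ is the logarithm of (6).

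The function $L$ is continuous and piecewise smooth. Between eigenvalues, $dA_a/da=P_a$. Also $z'(a)/z(a)=-\chi/2$. Letting $w$ range over an orthonormal basis of the range of $P_a$, we obtain
$$L'(a)=\frac12\sum_w\big(\chi-\operatorname{Var}_{\nu_{A_a}}\langle w,y\rangle\big).$$
Each such $w$ satisfies $A_aw=aw$, and $\sum_ww_i^2=(P_a)_{ii}$. Lemma 9 therefore gives
$$\sigma L'(a)\ge\frac{c_f(a)}2\sum_i(P_a)_{ii}\big((aI-A)_+\big)_{ii}.$$
The right side vanishes outside $[\min_ja_j,\max_ja_j]$. Integration proves (2).

If $G$ is diagonal, the ratio is one. Conversely, suppose that the ratio is one. Then the integrand vanishes at some point $a$ of each gap between distinct eigenvalues of $A$. At such a point, $(aI-A)_+$ is positive definite on the range of $I-P_a$. Hence each coordinate vector $e_i$ satisfies either $P_ae_i=0$ or $P_ae_i=e_i$. All spectral projections of $A$ are thus diagonal, and so is $G$. $\blacksquare$

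*Proof of Theorem 1.* Condition on $R$ and absorb $R^2$ into $\Sigma$. The stated equality condition is unaffected by this scaling, so it suffices to treat $X\sim N(0,\Sigma)$.

The function $\vartheta(x)=-\log F(e^x)$ is strictly increasing and strictly convex, because
$$\vartheta'(x)=\Big(2\int_0^1\exp\big\{e^{-x}(1-s^2)/2\big\}\,ds\Big)^{-1}.\tag{7}$$
Let $T=\operatorname{diag}(t)$ and $W=T^{-1}U'X$. The covariance of $W$ is $G=T^{-1}U'\Sigma UT^{-1}$; call its eigenvalues $\gamma_1\ge\dots\ge\gamma_k$. Put $x_j=\log\gamma_j$ and $x_j^*=\log(\lambda_j/t_j^2)$.

Horn's inequality for $\Sigma^{1/2}$ and $UT^{-1}$ gives $\sum_{j\le m}(x_j^*-x_j)\ge0$ for every $m\le k$. The numbers $\vartheta'(x_j)$ are positive and nonincreasing in $j$. Convexity and summation by parts yield
$$\sum_j\big(\vartheta(x_j^*)-\vartheta(x_j)\big)\ge\sum_j\vartheta'(x_j)(x_j^*-x_j)\ge0,$$
and the first inequality is strict unless $x=x^*$. Together with Theorem 3, this gives
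$$P\big(X\in\mathsf T(U,t)\big)\ge\prod_{j\le k}F(\gamma_j)\ge\prod_{j\le k}F(\lambda_j/t_j^2),\tag{8}$$
as required.

Suppose that equality holds throughout (8). Then $G$ is diagonal and $\gamma_j=\lambda_j/t_j^2$ for all $j$. In particular, $\det(U'\Sigma U)=\lambda_1\cdots\lambda_k$. By Cauchy interlacing, the eigenvalues of $U'\Sigma U$ are exactly $\lambda_1,\dots,\lambda_k$.

Put $\pi_j=|U'v_j|^2\in[0,1]$. Then $\sum_j\pi_j=k$ and $\sum_j\lambda_j\pi_j=\sum_{j\le k}\lambda_j$. This forces $\pi_j=1$ when $\lambda_j>\lambda_k$, and $\pi_j=0$ when $\lambda_j<\lambda_k$. The range of $U$ is therefore invariant under $\Sigma$.

Since $U'\Sigma U$ is diagonal, $\Sigma u_i=\mu_iu_i$ for a permutation $(\mu_i)$ of $(\lambda_1,\dots,\lambda_k)$. Taking the trace of $G$ gives $\sum_i\mu_i/t_i^2=\sum_i\lambda_i/t_i^2$. By the rearrangement inequality, $t_i<t_j$ implies $\mu_i\ge\mu_j$, which is the stated condition. The converse is immediate. $\blacksquare$

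## Appendix B. Proofs of the remaining results

*Proof of Proposition 2.* Condition on $R$, and define $W$ and $G$ as above. Let $\tau_i$ be the conditional variance of $W_i$ given $W_1,\dots,W_{i-1}$, so that $\prod_i\tau_i=\det G$. Under this conditioning, any interval of length two has probability at most $F(\tau_i)$. Hence, for every center $m$, convexity of $\vartheta$ gives
$$P(\|W-m\|_\infty\le1)\le\prod_iF(\tau_i)\le F\big((\det G)^{1/k}\big)^k.\tag{9}$$
By interlacing,
$$\det G\ge\prod_{j>d-k}\lambda_j\Big/\prod_it_i^2.$$
The right side depends on the box only through its volume, and $F$ is decreasing. The stated box attains equality at each step, for every value of $R$. $\blacksquare$

*Proof of Proposition 4.* Apply Lemma 9 to the indicator of $[-1,1]$, with $A=t^2U'\Sigma^{-1}U$, $a=t^2/\lambda_d$ and $w=U'v_d$. Then multiply by $t^2$. $\blacksquare$

*Proof of Corollary 5.* Take $f(y)=e^{-|y|^p}$, or the indicator of $[-1,1]$ if $p=\infty$. Let $A=\varepsilon P_H+\varepsilon^{-1}(I-P_H)$ with $0<\varepsilon<1/2$. If $g$ is standard normal on $H^\perp$, then
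$$\mathcal Z(A)=(2\pi\varepsilon)^{(n-r)/2}\,E\int_He^{-\varepsilon|y|^2/2}\prod_if(y_i+\sqrt\varepsilon\,g_i)\,dy.$$
Since $\|y+\sqrt\varepsilon g\|_\infty\ge|y|/\sqrt n$, the integrand is bounded by the integrable function $f(|y|/\sqrt n)$. Also $z(1/\varepsilon)\sim\sqrt{2\pi\varepsilon}$. By dominated convergence, as $\varepsilon\to0$ the ratio (6) tends to
$$\frac{\int_H\prod_if(y_i)\,dy}{(\int_{\mathbb R}f)^r}=\frac{\operatorname{Vol}_r(B_p^n\cap H)}{\operatorname{Vol}_r(B_p^r)}.$$
The last equality follows by integrating over the level sets of $\|y\|_p$.

Write $\pi_i=(P_H)_{ii}$. For $a\in[1,2]$, the sum in (2) equals $(a-\varepsilon)\sum_i\pi_i(1-\pi_i)$.

Let $S$ index the $r$ largest $\pi_i$, and put $\theta=\min_{i\in S}\pi_i$. Since $\sum_i\pi_i=r$,
$$\sum_{i\in S}(1-\pi_i)=\sum_{i\notin S}\pi_i=\delta(H)^2/2.$$
Consequently,
$$\sum_i\pi_i(1-\pi_i)\ge\theta\sum_{i\in S}(1-\pi_i)+(1-\theta)\sum_{i\notin S}\pi_i=\delta(H)^2/2.$$
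The corollary follows with $c_p=\frac14\int_1^2a\,c_f(a)\,da$. $\blacksquare$

*Proof of Corollary 6.* For the indicator weight, the ratio (6) is at least one. Take $A=2\theta M'M+\varepsilon I$ and let $\varepsilon\to0$ to obtain the first assertion. The moment bounds follow from Tonelli's theorem and the identities
$$x^{-q}=\frac1{\Gamma(q)}\int_0^\infty e^{-\theta x}\theta^{q-1}d\theta\quad(q>0),$$
$$x^q=\frac q{\Gamma(1-q)}\int_0^\infty(1-e^{-\theta x})\theta^{-q-1}d\theta\quad(0<q<1).\qquad\blacksquare$$

*Proof of Proposition 7.* Part 1 is Theorem 3, applied conditionally on $(R_i)$. The inequality is strict unless $U'\operatorname{diag}(R_i^2)U$ is diagonal almost surely.

In Part 2, the $(j,l)$ entry of this matrix has variance $\sum_iU_{ij}^2U_{il}^2$. These variances vanish for all $j\ne l$ only if $U$ is a signed permutation. Thus the inequality in Part 1 is strict.

The function $x\mapsto\log P(|\xi_1|\le e^x)=\log(1-e^{-\sqrt2e^x})$ is concave. Together with symmetry and unimodality, this shows that the centered cube is the most probable coordinate box of any given volume. Hence $V_\beta(\xi,I)=(2t)^d$, where $P(\|\xi\|_\infty\le t)=\beta$.

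By strictness and continuity, some $t'<t$ satisfies $P(\|U'\xi\|_\infty\le t')>\beta$. Therefore $V_\beta(\xi,U)\le(2t')^d<V_\beta(\xi,I)$.

For diagonal $\Sigma$ near $I$, the same rotated cube still has probability greater than $\beta$ under $\Sigma^{1/2}\xi$. Meanwhile, $V_\beta(\Sigma^{1/2}\xi,I)=(\det\Sigma)^{1/2}(2t)^d>(2t')^d$. $\blacksquare$
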